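# A Short Proof That Noise Can Reverse a Decision Arbitrarily Often

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player must guess which half of a complete binary tree contains a uniformly chosen winning leaf. She sees the labels that mark the path to this leaf, but each label in the tree has been flipped independently with probability $p \in (0,1/2)$. Fischer and Paleologou showed that her Bayesian optimal decision is the sign of a polynomial, that every integer polynomial vanishing at 1 arises in this way up to a positive factor, and hence that the decision for a fixed observation can change arbitrarily many times as $p$ varies. We give a short, self-contained proof of these results. The main step is to observe that the polynomials which arise form an ideal. This replaces the forests, tree embeddings, and linear equations of the original proof by a single identity, and it also removes the positive factor.

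## 1 Introduction

Someone who must act on unreliable evidence may wonder whether it matters just how unreliable the evidence is. One might expect a higher error rate to lower her confidence while leaving her best course of action unchanged.

Game trees provide a simple setting in which to test this expectation. Pearl [Pea83] and Geanakoplos and Gray [GG91] found games in which a standard look-ahead procedure does worse when it looks further. Fischer and Paleologou [FP91] determined the Bayesian optimal decisions for the one-person games of Geanakoplos and Gray, and they showed that the expectation fails badly. For suitable fixed data, the best move alternates between Left and Right as many times as one likes while the error probability rises from 0 to 1/2.

Their proof has two parts. The first derives a polynomial whose sign gives the best move, by way of a pair of likelihood recurrences. The second, their Theorem 14, shows that any integer polynomial vanishing at 1 has a positive multiple that comes from a tree. To prove it, they choose a family of basis trees, solve a triangular linear system for the number of copies of each, clear denominators, and embed the two resulting forests in complete trees while keeping track of path counts. We know of no other proof in the literature.

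In this paper, we replace the second part by a closure argument. Joining trees under new roots adds their polynomials, and labelling the new roots 1 multiplies the result by the variable $c$. The attainable polynomials therefore form an ideal, and it suffices to attain $c-1$, which two single nodes do. We also dispense with the likelihood recurrences of the first part, using one application of Bayes' Theorem instead.

Several of the ingredients are not new. The plan of obtaining reversals by realizing a polynomial is that of [FP91]. Our likelihood computation is a shortened form of their Lemma 16, which they apply only to a second game, that of choosing a leaf. The same sum over paths appears, for Gaussian noise, in the work of Arias-Castro, Candès, Helgason, and Zeitouni [ACHZ08]. There are also related constructions in other settings. Kelmans [Kel98] gives pairs of graphs whose reliability polynomials cross arbitrarily often. Burai, Kiss, and Szokol [BKS26, Lemma 4.1] realize any integer polynomial, up to a factor $t^N(1-t)^N$, as the difference of two tree polynomials; their trees obey a different recursion, and their proof counts leaves. Our proofs do not rely on any of these results.

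## 2 Labelled Trees and Their Polynomials

In this section, we fix our notation. All trees are complete binary trees, so a tree of depth $k$ has $2^k$ leaves, each at distance $k$ from the root. We write $\mathit{paths}(X)$ for the set of paths from the root of $X$ to a leaf.

**Definition 1** A *labelled tree* is a tree $X$ together with an arbitrary function $\theta$ from its nodes to $\{0,1\}$. For a path $\pi$, let $f(\pi)$ be the number of nodes on $\pi$ with label 1. The *path polynomial* of $X$ is

$$\Phi_X(c) = \sum_{\pi \in \mathit{paths}(X)} c^{f(\pi)}.$$

We write $v$ for the single node with label $v$; its path polynomial is $c^v$. If $X$ and $Y$ are labelled trees of equal depth, then $\langle v; X, Y\rangle$ denotes the labelled tree with root label $v$, left subtree $X$, and right subtree $Y$. Each of its paths consists of the root followed by a path of $X$ or of $Y$, so

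$$\Phi_{\langle v; X, Y\rangle} = c^v\,(\Phi_X + \Phi_Y). \tag{1}$$

**Definition 2** The *decision polynomial* of a labelled tree $T = \langle v; L, R\rangle$ is $q_T = \Phi_L - \Phi_R$.

## 3 The Game: Left or Right

We study Game I of [FP91], with the prior distribution used there.

**The game:** A leaf $\alpha$ of a tree $T$ of depth $k \ge 1$ is chosen uniformly at random. The nodes on the path $\pi_\alpha$ from the root to $\alpha$ receive *actual label* 1, and all other nodes receive actual label 0. Each actual label is then flipped independently with probability $p \in (0,1/2)$, giving the *view* $\theta$. Knowing $T$, $\theta$, and $p$, the player names the left subtree $L$ or the right subtree $R$. She wins if it contains $\alpha$.

A decision is *Bayesian optimal* if it maximizes the probability of winning given $\theta$. Every labelling occurs as a view with positive probability, and from now on we regard $T$ as labelled by the view.

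### 3.1 Probabilistic Analysis of the Game

We evaluate all polynomials at

$$c = c(p) = \left(\frac{1-p}{p}\right)^2,$$

which decreases strictly from $+\infty$ to 1 as $p$ goes from 0 to 1/2. The following theorem contains the posterior formulas of [FP91, Theorems 6, 8, and 17].

**Theorem 1** *Given the view $\theta$, the probability that $\alpha$ is the chosen leaf is $c^{f(\pi_\alpha)}/\Phi_T(c)$, and the probability that the chosen leaf lies in $L$ is*

$$\frac{\Phi_L(c)}{\Phi_L(c)+\Phi_R(c)}.$$

*Hence the Bayesian optimal decision is Left if $q_T(c) > 0$ and Right if $q_T(c) < 0$. If $q_T(c) = 0$, both are optimal.*

**Proof:** Let $b > 0$ be the probability that $\theta$ would be observed if all actual labels were 0. Changing the actual label of a node $x$ from 0 to 1 multiplies the probability of $\theta$ by $(1-p)/p$ if $\theta(x) = 1$ and by $p/(1-p)$ if $\theta(x) = 0$. In both cases the factor is $c^{\theta(x)-1/2}$. Making this change at the $k+1$ nodes of $\pi_\alpha$ gives

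$$\mathbf{prob}[\theta \mid \alpha] = b \cdot c^{-(k+1)/2} \cdot c^{f(\pi_\alpha)}.$$

Only the last factor depends on $\alpha$, and the prior is uniform, so Bayes' Theorem gives $\mathbf{prob}[\alpha \mid \theta] = c^{f(\pi_\alpha)}/\Phi_T(c)$. If $v$ is the observed label of the root, then summing over the leaves of $L$ gives $c^v\Phi_L(c)/\Phi_T(c)$. Equation 1 turns this into the stated fraction, which exceeds 1/2 exactly when $q_T(c) > 0$ and equals 1/2 exactly when $q_T(c) = 0$. ■

### 3.2 How the Decision Varies with $p$

#### 3.2.1 An example with one reversal

The following example shows the idea of the general proof, although the proof does not depend on it.

**Example 1** Let $T = \langle 0; L, R\rangle$, where

$$L = \bigl\langle 0;\ \langle 1;1,0\rangle,\ \langle 0;0,0\rangle \bigr\rangle, \qquad R = \bigl\langle 0;\ \langle 1;0,0\rangle,\ \langle 0;1,1\rangle \bigr\rangle.$$

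The path polynomials of the left halves of $L$ and $R$ differ by $c(c-1)$, and those of the right halves differ by $-2(c-1)$. By equation 1 these differences add, so $q_T = (c-1)(c-2)$. The optimal decision is therefore Left for $p < \sqrt2 - 1$ and Right for $p > \sqrt2 - 1$.

#### 3.2.2 Any number of reversals

We now determine all decision polynomials. Theorem 14 of [FP91] states that if $q \in \mathbb{Z}[c]$ and $q(1) = 0$, then $d \cdot q$ is a decision polynomial for some positive integer $d$. We prove this with $d = 1$.

**Theorem 2** *A polynomial $q \in \mathbb{Z}[c]$ is the decision polynomial of some labelled tree if and only if $q(1) = 0$.*

**Proof:** The condition is necessary because $\Phi_X(1)$ counts the leaves of $X$, and the two subtrees of a tree have equally many leaves.

For the converse, let

$$S_k = \{\Phi_X - \Phi_Y : X, Y \text{ are labelled trees of depth } k\},$$

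so that $S = \bigcup_{k \ge 0} S_k$ is the set of decision polynomials. Each $S_k$ contains 0 (take $X = Y$) and is closed under negation (exchange $X$ and $Y$). If $g = \Phi_X - \Phi_Y$ and $h = \Phi_{X'} - \Phi_{Y'}$ are in $S_k$ and $v \in \{0,1\}$, then equation 1 gives

$$c^v\,(g+h) = \Phi_{\langle v; X, X'\rangle} - \Phi_{\langle v; Y, Y'\rangle} \in S_{k+1}. \tag{2}$$

Taking $h = 0$ shows that $S_k \subseteq S_{k+1}$ and $c\,S_k \subseteq S_{k+1}$. In particular, any two members of $S$ lie in a common $S_k$, and equation 2 with $v = 0$ puts their sum in $S$.

Thus $S$ is closed under addition, negation, and multiplication by $c$; that is, $S$ is an ideal of $\mathbb{Z}[c]$. The single nodes 1 and 0 show that $c - 1 \in S$. Hence $S$ contains every multiple of $c-1$ in $\mathbb{Z}[c]$, and these are exactly the integer polynomials that vanish at 1. ■

Corollary 15 of [FP91], which asserts that there can be any number of reversals, now follows. The reversals may even be placed at any rational error probabilities we wish.

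**Corollary 3** *Let $m \ge 0$, and let $0 = \tau_0 < \tau_1 < \cdots < \tau_m < \tau_{m+1} = 1/2$ be rational. There is a labelled tree such that, for each $j = 0, \ldots, m$ and every $p \in (\tau_j, \tau_{j+1})$, the unique Bayesian optimal decision is Left if $j$ is even and Right if $j$ is odd.*

**Proof:** For $i = 1, \ldots, m$, write $c(\tau_i) = a_i/b_i$ with $a_i$ and $b_i$ positive integers. By Theorem 2, there is a labelled tree $T$ with

$$q_T(c) = (c-1)\prod_{i=1}^{m} (b_i c - a_i).$$

Let $p \in (\tau_j, \tau_{j+1})$ and $c = c(p)$. Then $c - 1 > 0$, and since $c(p)$ is strictly decreasing, $b_i c - a_i$ is negative for $i \le j$ and positive for $i > j$. So $q_T(c)$ has sign $(-1)^j$, and Theorem 1 gives the result. ■

## 4 Conclusions and Future Work

The dependence of the optimal decision on the noise level rests on two facts:

- The posterior probability of a subtree is proportional to its path polynomial.
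- Differences of path polynomials of trees of equal depth form an ideal that contains $c-1$.

Working with differences is what makes the proof short. Two trees can be made deeper without changing their difference, by joining the same tree to both, so no count of paths or leaves has to be maintained.

We have not tried to make the trees small. For a tree of depth $k$, the decision polynomial has degree at most $k$ and vanishes at 1, so the decision reverses at most $k-1$ times. It would be interesting to know the exact maximum for each $k$. Our analysis also assumes that errors are independent and share one probability, and it leaves open what happens when errors at neighboring nodes are correlated.

## References

[ACHZ08] Ery Arias-Castro, Emmanuel J. Candès, Hannes Helgason, and Ofer Zeitouni. Searching for a trail of evidence in a maze. *The Annals of Statistics*, 36(4):1726–1757, 2008.

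[BKS26] Pál Burai, Gergely Kiss, and Patricia Szokol. Constructive algebraic methods for bisymmetric means. arXiv:2611.10021, November 2026.

[FP91] Michael J. Fischer and Sophia A. Paleologou. Decision making in the presence of noise. Technical Report YALEU/DCS/TR-875, Yale University, October 1991.

[GG91] John Geanakoplos and Larry Gray. When seeing further is not seeing better. Manuscript, July 1991. Cited as described in [FP91].

[Kel98] Alexander K. Kelmans. Crossing properties of graph reliability functions. DIMACS Technical Report 98-39, 1998.

[Pea83] Judea Pearl. On the nature of pathology in game searching. *Artificial Intelligence*, 20:427–453, 1983.
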